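# MarSh: An optimal algorithm for basis pursuit on approximately sparse signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how many products with $A$ and $A^\top$ are needed to solve basis pursuit denoising (BPDN), or the equivalent LASSO problem, when $A$ is a large Gaussian matrix and the signal is only approximately sparse. For every fixed even number of products, we find the smallest limiting distance to the solution that an adaptive algorithm can reach, even if it is told the signal. A message passing method, MARSH, attains this distance. A version that is not told the signal has the same cost to leading order. With residual tolerance $\sigma$, accuracy $\varepsilon$ costs on the order of $\sigma^{-1}\log(1+\sigma/\varepsilon)$ products, and we obtain the exact constants. For basis pursuit the order is $1/\varepsilon$.

In the second part, we prove a growth inequality for these problems. It shows that the restarted Nesterov method of Gu, Lim, and Wu converges linearly on approximately sparse signals, and is optimal up to a constant factor at high accuracy. It also shows that solving basis pursuit to within $\varepsilon$ in objective value and feasibility takes $\varepsilon^{-1/3}$ products, up to a logarithmic factor.

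## 1 Introduction

Suppose a signal $x^\circ\in\mathbb R^n$ is observed through $b=Ax^\circ+e$, where $A$ has $m<n$ rows and $e$ is noise. The usual reconstruction is the solution $x^*$ of the BPDN problem
$$\mathrm{BP}(\sigma)\qquad \min\ \|x\|_1\quad\text{s.t.}\quad \|Ax-b\|_2\le\sigma\sqrt m. \tag{1}$$
When $\sigma=0$, this is the linear program known as basis pursuit. For matching parameters, $x^*$ also solves the constrained and penalized LASSO problems
$$\mathrm{LS}(\tau)\quad \min\ \|Ax-b\|_2\ \ \text{s.t.}\ \ \|x\|_1\le\tau m,\qquad\quad \mathrm{QP}(\lambda)\quad\min\ \|Ax-b\|_2^2+\lambda\|x\|_1. \tag{2}$$

Solvers for large instances access $A$ through products with $A$ and $A^\top$, and are compared by the number of products they use. Gu, Lim, and Wu [10] solve LS$(\tau)$ by restarting Nesterov's method [15]. They prove that their algorithm, NESTA-LASSO, almost always converges linearly near an $s$-sparse solution if $A$ has the restricted isometry property of order $2s$. They leave the approximately sparse case open. It is also the difficult case in their experiments: several otherwise fast solvers do not finish within 20,000 products, and the counts grow as the noise level falls. For small $\sigma$, the solution has almost $m$ nonzero entries, which is beyond the reach of restricted isometry arguments.

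Later work gives linear convergence down to the statistical error, and sharp complexity bounds for quadratic problems; see Section 5. To our knowledge, the cost of computing $x^*$ itself has not been determined for any random model of (1).

Our main result determines this cost for Gaussian $A$ as $n\to\infty$. We define an explicit recursion $d_{t+1}=\Psi(d_t)$ and prove in Theorems 1 and 2 that *the smallest value of $\|\hat x-x^*\|_2^2/m$ attainable with $2t$ products is $d_{t+1}$*. The lower bound allows randomization, unlimited computation between products, and knowledge of $x^\circ$. Theorem 3 shows that knowledge of $x^\circ$ saves nothing to leading order. The number of products needed for $\|\hat x-x^*\|_2\le\varepsilon\sqrt m$ is
$$N(\sigma,\varepsilon)\sim\frac{4\gamma}{\sigma}\log\Big(1+\frac{\sigma}{2\kappa\gamma\varepsilon}\Big),\qquad N(0,\varepsilon)\sim\frac{2}{\kappa\varepsilon}, \tag{3}$$
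as $\sigma$ and $\varepsilon$ tend to zero in any manner. The constants $\gamma,\kappa$ are given in Section 2.1.

Finally, Theorem 4 proves linear convergence of NESTA-LASSO in this model, starting from the origin. Theorem 5 shows that the optimal exponent is $1/3$ when basis pursuit is judged by objective value and feasibility.

### 1.1 Notation and terminology

The entries of $A$ are independent $N(0,1/m)$ variables, $n\to\infty$, and $m/n\to\delta\in(0,1)$. We use the standard fact that the extreme singular values of $A$ tend to $\delta^{-1/2}\pm1$. Inner products, norms, and distances without a subscript are normalized: in both $\mathbb R^m$ and $\mathbb R^n$,
$$\langle u,v\rangle=u^\top v/m,\qquad \|v\|^2=\langle v,v\rangle .$$
Limits of random quantities are in probability, and $u\approx v$ means $\|u-v\|\to0$. Scalar functions act on vectors entrywise.

The vectors $x^\circ$ and $e$ are deterministic, and $\|e\|\to\nu$. The empirical law of the entries of $x^\circ$ converges in $W_2$ (that is, weakly and in second moment) to the law of a random variable $X$. We call the problem *approximately sparse* if
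$$\nu>0\quad\text{or}\quad \mathbb P(X\ne0)>\delta, \tag{4}$$
and we assume this throughout. It holds whenever $X$ has no atom at zero, however small most entries are. We take $0\le\sigma<\sigma_{\max}:=(\nu^2+\mathbb EX^2/\delta)^{1/2}$; note that $\|b\|\to\sigma_{\max}$. The letter $Z$ denotes a standard normal variable independent of $X$.

An *algorithm* receives $b$, forms products with $A$ and $A^\top$, and returns a vector. The number of products does not depend on $n$. All its choices may be arbitrary measurable functions of earlier answers and internal randomness. An *informed* algorithm may depend on $x^\circ$ and $e$. A *blind* algorithm may depend on them only through $\nu$ and the law of $X$.

### 1.2 Organization of the paper

Section 2 describes MARSH. Section 3 proves its convergence and optimality. Section 4 treats NESTA-LASSO and the objective value of basis pursuit. Section 5 reviews related methods and bounds, and Section 6 evaluates the constants in an example.

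## 2 MARSH

MARSH, short for martingale shrinkage, is a form of approximate message passing (AMP) [9]. It uses a smoothed soft threshold, with the smoothing chosen so that each iterate is, in the limit, a conditional expectation of the solution.

### 2.1 Calibration

Let $\eta(y;a)=\operatorname{sgn}(y)(|y|-a)_+$. The next equations are the LASSO fixed point equations of [4], written for BP$(\sigma)$.

**Lemma 1.** *There are $\gamma,\theta>0$ such that, with $Y=X+\gamma Z$ and $\eta=\eta(\cdot\,;\theta)$,*
$$\gamma^2=\nu^2+\frac1\delta\,\mathbb E(\eta(Y)-X)^2,\qquad \beta:=\frac1\delta\,\mathbb P(|Y|>\theta)=1-\frac\sigma\gamma. \tag{5}$$
*For each $\sigma_1<\sigma_{\max}$, the solutions with $\sigma\le\sigma_1$ lie in a compact subset of $(0,\infty)^2$.*

*Proof.* Put $u=1/\gamma$, $\alpha=\theta/\gamma$, and $\ell(\mu,\alpha)=\mathbb E(\eta(\mu+Z;\alpha)-\mu)^2$. The equations become
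$$Q(u,\alpha):=\nu^2u^2+\frac1\delta\,\mathbb E\,\ell(uX,\alpha)=1,\qquad \mathbb P(|uX+Z|>\alpha)=\delta(1-\sigma u).$$
The second defines $\alpha>0$ as a continuous function of $(u,\sigma)$ for $u\ge0$, $\sigma u<1$. We examine $Q$ at the ends of this range.

At $u=0$, Gaussian integration by parts gives $\ell(0,\alpha)=\mathbb P(|Z|>\alpha)-\alpha\mathbb E(|Z|-\alpha)_+<\delta$. Thus $Q<1$.

If $u$ tends to a finite limit and $\sigma u\to1$, then $\alpha\to\infty$ and $Q\to\sigma_{\max}^2/\sigma^2>1$.

If $u\to\infty$, then $Q\to\infty$. This is clear for $\nu>0$. Otherwise choose $a>0$ with $\mathbb P(|X|>2a)>\delta$. The second equation forces $\alpha\ge au$ for large $u$, so $|\eta(uX+Z;\alpha)-uX|\ge au-|Z|$ on $\{|X|>2a\}$.

Existence follows from the intermediate value theorem. The same three limits give compactness. ∎

Fix a solution of (5); we will see after Theorem 1 that it is unique. Let $p>0$ be the density of $|Y|$ at $\theta$, and set
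$$\tau=\frac{\mathbb E|\eta(Y)|}{\delta},\qquad \lambda=\frac{2\theta\sigma}{\gamma},\qquad \kappa=\frac{p}{3\sqrt\pi\,\delta}.$$

### 2.2 The smoothing schedule

Let $B$ be a standard Brownian motion independent of $X$. For $0\le d\le\gamma^2$, put $Y_d=X+B_{\gamma^2-d}$, and identify $Y$ with $Y_0$. Define
$$\eta_d(y)=\mathbb E\,\eta(y+\sqrt d\,Z),\qquad \Psi(d)=\frac1\delta\,\mathbb E\big(\eta(Y)-\eta_d(Y_d)\big)^2 .$$
The variable $\eta_d(Y_d)$ is the conditional expectation of $\eta(Y)$ given $X$ and the path of $B$ up to time $\gamma^2-d$. Likewise, $\eta_d'(Y_d)$ is the conditional probability that $|Y|>\theta$. Hence
$$\nu^2+\frac1\delta\,\mathbb E(\eta_d(Y_d)-X)^2=\gamma^2-\Psi(d),\qquad \frac1\delta\,\mathbb E\,\eta_d'(Y_d)=\beta. \tag{6}$$
The schedule is
$$d_0=\gamma^2,\qquad d_{t+1}=\Psi(d_t).$$

**Lemma 2.** *The function $\Psi$ is increasing and concave, $\Psi'(d)=\delta^{-1}\mathbb E\,\eta_d'(Y_d)^2$, and $d_t$ decreases strictly to zero. As $d\to0$, uniformly for $\sigma\le\sigma_1$,*
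$$\Psi'(d)=\beta-(3+o(1))\kappa\sqrt d,\qquad \Psi(d)=d\big(\beta-(2+o(1))\kappa\sqrt d\big). \tag{7}$$

*Proof.* Itô's isometry gives $\Psi(d)=\delta^{-1}\int_0^d\mathbb E\,\eta_s'(Y_s)^2\,ds$. The integrand is the second moment of a conditional probability, and the conditioning becomes coarser as $s$ grows. This proves concavity. By (6),
$$\beta-\Psi'(d)=\delta^{-1}\,\mathbb E\big[\eta_d'(Y_d)(1-\eta_d'(Y_d))\big]>0\qquad(d>0).$$
So $0<\Psi(d)<d$, and $d_t\downarrow0$.

Let $\Phi$ be the normal distribution function. Then $\eta_d'(y)=\Phi((y-\theta)/\sqrt d)+\Phi((-y-\theta)/\sqrt d)$. The density of $Y_d$ converges uniformly to the bounded, continuous density of $Y$. Substituting $y=\pm(\theta+s\sqrt d)$ and using $\int\Phi(1-\Phi)=1/\sqrt\pi$, we find that the last expectation is $(1+o(1))\,p\sqrt{d/\pi}$. This gives (7). Uniformity follows from the compactness in Lemma 1. ∎

### 2.3 MARSH: A message passing algorithm for BPDN

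> **Algorithm 1** (MARSH)
>
> **Input:** a starting index $t_0$ and vectors $z_{t_0}\in\mathbb R^m$, $y_{t_0}\in\mathbb R^n$.
>
> For $t=t_0,t_0+1,\dots$:
> 1. $x_{t+1}=\eta_{d_t}(y_t)$;
> 2. $z_{t+1}=b-Ax_{t+1}+\beta z_t$;
> 3. $y_{t+1}=x_{t+1}+A^\top z_{t+1}$.

The *informed start* is $t_0=0$, $z_0=0$, $y_0=x^\circ$. We reserve the symbols $x_t,y_t,z_t$ for this run. Computing $x_{t+1}$ takes $2t$ products. A blind start is given in Section 3.4.

## 3 Convergence and optimality

### 3.1 A Gaussian description of adaptive products

We first describe what a bounded number of products reveals about $A$, using the conditioning technique of Bolthausen [5] and Bayati and Montanari [3].

We count $Ax^\circ$ as an additional first product, since it determines $b$. We may assume that the order in which $A$ and $A^\top$ are used is fixed in advance, by a union bound over the finitely many orders. We may also assume that the vectors $v_i$ multiplied by $A$ are orthonormal in the Euclidean sense, and likewise the vectors $u_j$ multiplied by $A^\top$. A redundant vector is replaced by any new direction. Let $V$ and $U$ be their final spans.

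**Lemma 3.** *One can attach a standard Gaussian vector $h_i\in\mathbb R^m$ to each $v_i$, and $g_j\in\mathbb R^n$ to each $u_j$, as follows. Let $\mathcal F_k$ be generated by the internal randomness and the vectors attached to the first $k$ products. The first $k$ answers are $\mathcal F_k$-measurable, and the next attached vector is independent of $\mathcal F_k$. Moreover, with*
$$H=m^{-1/2}\sum_i h_iv_i^\top,\qquad G=m^{-1/2}\sum_j g_ju_j^\top,$$
*the operator norms of $A-H-G^\top$ on $V$ and of $A^\top-G-H^\top$ on $U$ tend to zero. This remains true if the vector used in product $k+1$ is allowed to be any $\mathcal F_k$-measurable vector.*

*Proof.* Let $P$ and $P'$ project onto the spans of the $u_j$ and the $v_i$ used so far. Given the past, $(I-P)A(I-P')$ has the law it would have for an independent copy of $A$. This follows by induction, since orthogonal components of a Gaussian matrix are independent.

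For a new $v_i$, set $h_i=\sqrt m\,(I-P)Av_i+P\tilde h$, where $\tilde h$ is an independent standard Gaussian vector. Define $g_j$ symmetrically. If $u_j$ precedes $v_i$, then $\sqrt m\,u_j^\top Av_i=g_j^\top v_i$. This gives the measurability claim and the identity
$$\sqrt m\,(A-H-G^\top)v_i=-\sum_{j\text{ before }i}(u_j^\top h_i)u_j-\sum_{j\text{ after }i}(g_j^\top v_i)u_j .$$
Each coefficient on the right is standard normal. The argument for $A^\top$ is symmetric. ∎

We record two consequences of the law of large numbers. They apply to vectors whose norms are bounded in probability, *even if these vectors depend on all the $g_j$ and $h_i$*.

First, the $h_i$ are asymptotically orthonormal and orthogonal to $e$. For $x\in V$, put $z(x)=e-H(x-x^\circ)$. Then
$$\langle z(x),z(x')\rangle=\nu^2+\langle x-x^\circ,x'-x^\circ\rangle+o(1),\qquad H^\top z(x)\approx x^\circ-x. \tag{8}$$

Second, let $F$ be continuous with at most quadratic growth, and let $z^1,\dots,z^k\in U$. Then
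$$\frac1n\sum_{i=1}^nF\big(x^\circ_i,(Gz^1)_i,\dots,(Gz^k)_i\big)=\mathbb E\,F(X,W_1,\dots,W_k)+o(1). \tag{9}$$
Here $W$ is a centered Gaussian vector independent of $X$, whose covariance $(\langle z^a,z^{a'}\rangle)$ is held fixed in the expectation. Indeed, the empirical law of the rows of $[x^\circ,g_1,g_2,\dots]$ converges in $W_2$, and this convergence is preserved uniformly under bounded linear maps. Replacing each $Gz^a$ by a vector $\approx Gz^a$ does not affect (9).

Call a pair $(z,y)$ *regular at level $\omega$* if $z\in U$, $\|z\|\to\omega$, and $y\approx x^\circ+Gz$. The next lemma is AMP state evolution [3], in a form that allows arbitrary other products in the same run.

**Lemma 4.** *Let $(z,y)$ be regular at level $\omega$, and let $f$ be Lipschitz (and smooth if $\omega=0$). Form*
$$x=f(y),\qquad z^+=b-Ax+\delta^{-1}\mathbb E f'(X+\omega Z)\,z,\qquad y^+=x+A^\top z^+ .$$
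*Then $z^+\approx z(x)$, and $(z^+,y^+)$ is regular with squared level $\nu^2+\delta^{-1}\mathbb E(f(X+\omega Z)-X)^2$.*

*Proof.* Write $Gz=\sum c_jg_j$, where $c_j=u_j^\top z/\sqrt m$. By (9) and Gaussian integration by parts,
$$\langle g_j,x-x^\circ\rangle=\delta^{-1}c_j\,\mathbb Ef'(X+\omega Z)+o(1).$$
That is, $G^\top(x-x^\circ)\approx\delta^{-1}\mathbb Ef'(X+\omega Z)\,z$. Lemma 3 gives
$$b-Ax\approx z(x)-G^\top(x-x^\circ), \tag{10}$$
so $z^+\approx z(x)$. By Lemma 3 and (8), $A^\top z^+\approx Gz^++x^\circ-x$. The level follows from (8) and (9). ∎

### 3.2 Convergence of MARSH

By Lemma 4 and (6), each $(z_t,y_t)$ is regular with squared level $\gamma^2-d_t$. In fact,
$$\langle z_s,z_t\rangle\to\gamma^2-d_s\qquad(0\le s\le t). \tag{11}$$
This is trivial for $s=0$. If it holds for $(s,t)$, the entries of $(x^\circ,y_s,y_t)$ have the limiting law of $(X,Y_{d_s},Y_{d_t})$. Then (8), the martingale property, and (6) give it for $(s+1,t+1)$.

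Define
$$\mathcal L(x)=\theta\|x\|_1/m+\gamma\|Ax-b\|,\qquad \mathcal L_*=\theta\tau+\gamma\sigma,\qquad R(x)=(\nu^2+\|x-x^\circ\|^2)^{1/2}.$$
Equations (8) and (11) show that $\|x_s-x_t\|^2\to d_s-d_t$ for $1\le s\le t$. Also, $b-Ax_T=z_T-\beta z_{T-1}$. Thus, as $n\to\infty$ and then $T\to\infty$,
$$\|Ax_T-b\|\to\sigma,\qquad \|x_T\|_1/m\to\tau,\qquad R(x_T)\to\gamma. \tag{12}$$
To identify the limit of the iterates, we need the following inequality.

**Lemma 5.** *Suppose the empirical law of $(x_i^\circ,g_i)$ converges in $W_2$ to that of $(X,Z)$, and let $\xi=\eta(x^\circ+\gamma g)$. Uniformly over $x$ with $\gamma/2\le R(x)\le2\gamma$,*
$$\theta\|x\|_1/m+\gamma\big(R(x)-\langle g,x-x^\circ\rangle\big)\ge\mathcal L_*+c\|x-\xi\|^2-o(1).$$
*The constant $c>0$ is uniform for $\sigma\le\sigma_1$.*

*Proof.* Let $y=x^\circ+\gamma g$, $w=y-\xi$, and $k=R(x)/\gamma\in[\frac12,2]$. We have $|w_i|\le\theta$, $w_i\xi_i=\theta|\xi_i|$, and $R(\xi)\to\gamma$. Since $\gamma g=w+\xi-x^\circ$, expanding the square below shows that the left side equals $\nu^2+\langle w,x^\circ\rangle+S(x)+o(1)$, where
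$$S(x)=\frac1m\sum_i(\theta|x_i|-w_ix_i)+\frac{(1-k)^2\nu^2+\|x-x^\circ-k(\xi-x^\circ)\|^2}{2k}.$$
At $x=\xi$, we have $S(\xi)\to0$, and the left side tends to $\theta\tau+\gamma(\gamma-\gamma\beta)=\mathcal L_*$. Hence it always equals $\mathcal L_*+S(x)+o(1)$.

A coordinate with $|y_i|\le\theta/2$ has $\xi_i=0$, and contributes to $mS(x)$ at least
$$\tfrac\theta2|x_i|+\tfrac14\big(x_i-(1-k)x_i^\circ\big)^2\ge c'(1-k)^2\min\{(x_i^\circ)^2,1\}.$$
By (4), either $\nu>0$ or $X$ is not identically zero. Therefore $S(x)\ge c''(1-k)^2$ with probability tending to one. Finally,
$$\|x-\xi\|\le\|x-x^\circ-k(\xi-x^\circ)\|+|1-k|\,\|\xi-x^\circ\|\le C\sqrt{S(x)}.\qquad∎$$

We also use Gordon's inequality in the form of [20, Theorem 3(i)]. Let $\Gamma,g,h$ have independent standard normal entries, let $w$ and $u$ range over compact sets, and let $\psi$ be continuous. Then, for every real $a$,
$$\mathbb P\Big(\min_w\max_u\,[u^\top\Gamma w+\psi(w,u)]<a\Big)\le2\,\mathbb P\Big(\min_w\max_u\,[\|w\|_2h^\top u-\|u\|_2g^\top w+\psi(w,u)]\le a\Big).$$

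**Theorem 1.** *Let $x^*$ solve BP$(\sigma)$. Then $\min\mathcal L\to\mathcal L_*$, $\|x^*\|_1/m\to\tau$, and*
$$\|x_t-x^*\|^2\to d_t\qquad\text{for every }t\ge1 .$$
*If $\sigma>0$, the solutions of LS$(\tau)$ and QP$(\lambda)$ are $\approx x^*$.*

*Proof.* Apply Gordon's inequality with $w=x-x^\circ$ and $u$ on the Euclidean unit sphere. It replaces $\|Ax-b\|$ by
$$\big\|\,\|w\|h-e\,\big\|-\langle g,w\rangle=R(x)-\langle g,x-x^\circ\rangle+o(1).$$
In Lemma 5, $\|x-\xi\|\ge|R(x)-\gamma|-o(1)$. Hence, for $0<\zeta\le\gamma/2$,
$$\min_{|R(x)-\gamma|=\zeta}\mathcal L(x)\ge\mathcal L_*+c\zeta^2-o(1),\qquad \min_{|R(x)-\gamma|\le\gamma/2}\mathcal L(x)\ge\mathcal L_*-o(1).$$

Consider the convex set $\mathcal C_\zeta=\{\mathcal L\le\mathcal L_*+c\zeta^2/2\}$. With probability tending to one, it misses $\{|R-\gamma|=\zeta\}$. By (12), for large $T$ it contains $x_T$, and $|R(x_T)-\gamma|<\zeta$. Since it is connected,
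$$\mathcal C_\zeta\subset\{|R-\gamma|<\zeta\}. \tag{13}$$
In particular, $\min\mathcal L\to\mathcal L_*$. For $x,x'\in\mathcal C_\zeta$, the parallelogram law gives
$$\|x-x'\|^2=2R(x)^2+2R(x')^2-4R\big(\tfrac{x+x'}2\big)^2\le16\gamma\zeta .$$
Let $T\to\infty$ and then $\zeta\to0$. It follows that any $x$ with $\mathcal L(x)\le\mathcal L_*+o(1)$ satisfies $\|x_t-x\|^2\to d_t$, and that any two such vectors are at distance $o(1)$.

It remains to check this bound on $\mathcal L$ for the three solutions. The pseudoinverse of $A$ has bounded norm. By (12), it corrects $x_T$ to a feasible point of BP$(\sigma)$ by a change whose norm vanishes as $T\to\infty$. Thus $\|x^*\|_1/m\le\tau+o(1)$ and $\mathcal L(x^*)\le\mathcal L_*+o(1)$. Since $\min\mathcal L\to\mathcal L_*$, we also get $\|x^*\|_1/m\to\tau$.

A multiple $(1-o(1))x^*$ is feasible for LS$(\tau)$, so the solution of that problem has residual norm at most $\sigma+o(1)$. For QP$(\lambda)$, use
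$$\mathcal L(x)\le\frac{\gamma}{2\sigma}\big(\|Ax-b\|^2+\lambda\|x\|_1/m+\sigma^2\big).$$
Its solution minimizes the right side, which is at most $\mathcal L_*+o(1)$ at $x^*$. ∎

The theorem gives $R(x^*)\to\gamma$, and $x^*$ does not depend on which solution of (5) was chosen. So $\gamma$, and then $\theta$, is unique. By the compactness in Lemma 1, both are continuous in $\sigma$, including at $\sigma=0$. The same is true of $\kappa$ and of each $d_t$.

### 3.3 Optimality of MARSH

Take an arbitrary informed algorithm. After it finishes, append $T$ steps of informed MARSH to the same run. In this subsection and in Section 4.1, $o(1)$ and $\approx$ refer to the limit $n\to\infty$ followed by $T\to\infty$.

Put $z^*=\gamma z_T/\|z_T\|$ and $y^*=x^\circ+Gz^*$. Lemma 4, Theorem 1, and the bound $|\eta_d-\eta|\le\sqrt d$ give
$$x^*\approx x_T\approx\eta(y^*),\qquad z^*\approx z(x_T),\qquad A^\top z^*\approx y^*-\eta(y^*). \tag{14}$$

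Let $U_k$ and $V_k$ be the spans after the first $k\ge1$ products, where $k$ is within the original algorithm's run. The next lemma says that the part of $z^*$ not yet multiplied by $A^\top$ appears as unpredictable noise in $x^*$, and conversely.

**Lemma 6.** *Let $\mathcal W$ be an $\mathcal F_k$-measurable subspace of bounded dimension.*

(i) *If $\mathcal W\subset\mathbb R^n$, then $\operatorname{dist}(x^*,\mathcal W)^2\ge\Psi\big(\operatorname{dist}(z^*,U_k)^2\big)-o(1)$.*

(ii) *If $\mathcal W\subset\mathbb R^m$, then $\operatorname{dist}(z^*,\mathcal W)^2\ge\operatorname{dist}(x^*,V_k)^2-o(1)$.*

*Proof.* (i) Call $g_j$ early if it belongs to one of the first $k$ products, and late otherwise. For a deterministic coefficient vector $c$ with $\|c\|_2=\gamma$, put
$$y(c)=x^\circ+\sum_jc_jg_j,\qquad d(c)=\sum_{j\text{ late}}c_j^2,\qquad \phi(c)=\eta(y(c))-\eta_{d(c)}\Big(x^\circ+\sum_{j\text{ early}}c_jg_j\Big).$$
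By the law of large numbers,
$$\|\phi(c)\|^2\to\Psi(d(c)),\qquad \langle\phi(c),\eta(y(c))\rangle\to\Psi(d(c)).$$
Given $\mathcal F_k$, the entries of $\phi(c)$ are independent and centered, with variances at most $\gamma^2$. If $P$ projects onto $\mathcal W$, then
$$\mathbb E\big[\|P\phi(c)\|^2\mid\mathcal F_k\big]\le\gamma^2\dim\mathcal W/m\to0 .$$
The maps $c\mapsto\phi(c)$ and $c\mapsto\eta(y(c))$ have Lipschitz constants bounded in probability, because $|\eta_d-\eta_{d'}|\le|\sqrt d-\sqrt{d'}|$. By a finite net, all three limits are uniform in $c$.

We may therefore substitute the random coefficients of $Gz^*$. For these, $y(c)=y^*$ and $d(c)=\operatorname{dist}(z^*,U_k)^2$. Then
$$\|(I-P)\eta(y^*)\|^2\ge2\langle\phi(c),(I-P)\eta(y^*)\rangle-\|\phi(c)\|^2=\Psi(d(c))-o(1),$$
and (14) finishes the proof.

(ii) Let $P'$ project onto $V_k$, which contains $x^\circ$. By (14),
$$z^*\approx\big[e-HP'(x_T-x^\circ)\big]-H(I-P')x_T .$$
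The bracket lies in the span of $e$ and the early $h_i$. The last term is a bounded combination of the late $h_i$. These are independent of $\mathcal F_k$, so they are asymptotically orthogonal to the sum of that span and $\mathcal W$. The norm of the last term is $\operatorname{dist}(x^*,V_k)+o(1)$. ∎

**Theorem 2.** *The output $\hat x$ of any informed algorithm with at most $2t$ products satisfies*
$$\|\hat x-x^*\|^2\ge d_{t+1}-o(1).$$
*Informed MARSH attains this bound. The lower bound also holds with any bounded number of products, provided those with $A^\top$ form at most $t$ groups of consecutive products.*

*Proof.* A run with $2t$ products has at most $t$ such groups, so we prove the last statement. Let $U^{(j)}$ be the span of the vectors multiplied by $A^\top$ in the first $j$ groups. Let $V^{(j)}$ be the span of those multiplied by $A$ before group $j$.

Apply Lemma 6(ii) at the end of group $j$ with $\mathcal W=U^{(j)}$, and Lemma 6(i) just before that group with $\mathcal W=V^{(j)}$. This gives
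$$\operatorname{dist}(z^*,U^{(j)})^2\ge\operatorname{dist}(x^*,V^{(j)})^2-o(1)\ge\Psi\big(\operatorname{dist}(z^*,U^{(j-1)})^2\big)-o(1).$$
Now $U^{(0)}=\{0\}$, $\|z^*\|^2=d_0$, and $\Psi$ is increasing and continuous. So $\operatorname{dist}(z^*,U^{(j)})^2\ge d_j-o(1)$. Lemma 6(i), applied at the end of the algorithm with $\mathcal W=\operatorname{span}(\hat x)$, gives the bound. Theorem 1 shows that $x_{t+1}$ attains it. ∎

### 3.4 A blind start and the optimal number of products

A blind start only has to produce a regular pair at the correct level.

**Lemma 7.** *There are $\bar d>0$ and $N_0$ such that, for each $d\in(0,\bar d]$, a blind algorithm with $N_0$ products produces a regular pair with squared level $\gamma^2-d$. The same $\bar d$ and $N_0$ serve for all sufficiently small $\sigma$.*

*Proof.* By Lemma 4 with $f=0$, the pair $(b,A^\top b)$ is regular at level $\sigma_{\max}$. Let $\alpha=\theta/\gamma$. At level $\omega$, a step of Lemma 4 with $f=\eta(\cdot\,;\alpha\omega)$ leads to squared level $\omega^2Q(1/\omega,\alpha)$.

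Direct differentiation gives $\partial_\mu\ell(\mu,\alpha)=2\mu\,\mathbb P(|\mu+Z|\le\alpha)$. Thus $\ell$ is a nonnegative, strictly increasing, concave function of $\mu^2$. It follows that $\omega^2Q(1/\omega,\alpha)$ is nondecreasing in $\omega$, while $Q(1/\omega,\alpha)$ is strictly decreasing and equals $1$ at $\omega=\gamma$. Repeated steps therefore bring the level monotonically toward $\gamma$.

The function $y\mapsto\mathbb E[X\mid Y=y]$ is smooth, so it differs from $\eta$. Hence there are a Lipschitz $f$ and $\bar d>0$ with
$$\nu^2+\delta^{-1}\mathbb E(f(X+\omega Z)-X)^2<\gamma^2-\bar d$$
at $\omega=\gamma$. After finitely many of the steps above, this also holds at the current level. Add a constant to $f$ so that the left side becomes exactly $\gamma^2-d$, and take one more step. The strict inequality obtained for $\sigma=0$ persists for small $\sigma$ by continuity. ∎

We also need a standard Gaussian inequality. If $W,W'$ are centered and jointly Gaussian with equal variances, independent of $X$, and $f$ is Lipschitz, then
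$$\mathbb E\big(f(X+W)-f(X+W')\big)^2\le\mathbb Ef'(X+W)^2\cdot\mathbb E(W-W')^2. \tag{15}$$
To see this, condition on $X$, expand in Hermite polynomials, and use $1-s^j\le j(1-s)$ for the correlation $s\in[-1,1]$.

Let $N(\sigma,\varepsilon)$ be the least number of products with which a blind algorithm achieves $\|\hat x-x^*\|\le\varepsilon$ with probability tending to one.

**Theorem 3.** *The following hold.*

(i) *For basis pursuit, $N(0,\varepsilon)\sim2/(\kappa\varepsilon)$ as $\varepsilon\to0$.*

(ii) *For fixed $\sigma>0$, $N(\sigma,\varepsilon)=4\log(1/\varepsilon)/\log(1/\beta)+O(1)$ as $\varepsilon\to0$.*

(iii) *As $\sigma>0$ and $\varepsilon$ both tend to zero, the first formula in (3) holds, with $\gamma,\kappa$ evaluated at $\sigma=0$.*

*MARSH with a blind start attains these counts. The lower bounds hold for informed algorithms and for any fixed positive success probability.*

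*Proof.* Let $t(\varepsilon)=\min\{t:d_t\le\varepsilon^2\}$. By Theorem 2, the success probability tends to zero with fewer than $2t(\varepsilon)-3$ products.

For the upper bound, choose $t_0$ with $d_{t_0}<\bar d$. Start Algorithm 1 at $t_0$ from the pair given by Lemma 7, and mark its iterates with tildes. They are regular at the same levels as the informed iterates. Place both in one run. Then (8), (9), (15), and Lemma 2 give
$$\|\tilde z_{t+1}-z_{t+1}\|^2=\|\tilde x_{t+1}-x_{t+1}\|^2+o(1)\le\Psi'(d_t)\|\tilde z_t-z_t\|^2+o(1).$$
By concavity, $\Psi'(d_t)\le(d_{t+1}-d_{t+2})/(d_t-d_{t+1})$. These ratios telescope. So for $t>t_0$, with at most $2t+N_0$ products,
$$\|\tilde x_t-x^*\|\le\sqrt{d_t}+C\sqrt{d_t-d_{t+1}}+o(1). \tag{16}$$
Here $C=2\gamma/(d_{t_0}-d_{t_0+1})^{1/2}$. Both $t_0$ and $C$ stay bounded as $\sigma\to0$.

For fixed $\sigma>0$, we have $d_t\le\beta^td_0$ and $d_{t+1}/d_t=\beta-O(\sqrt{d_t})$. Thus $d_t/\beta^t$ has a positive limit, which proves (ii).

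For the other parts, let $a_t=d_t^{-1/2}$ and $\varrho=\sigma/(2\gamma)$, so that $\beta=1-2\varrho$. By (7),
$$a_{t+1}-a_t=(1+o(1))(\varrho a_t+\kappa)\qquad(\sigma\to0,\ a_t\to\infty).$$
By continuity in $\sigma$, the sequence $a_t$ passes any fixed value within a number of steps that is bounded for small $\sigma$.

If $\sigma=0$, we obtain $t(\varepsilon)\sim1/(\kappa\varepsilon)$. Otherwise, $\log(\kappa+\varrho a_t)$ grows by $(1+o(1))\varrho$ per step, so
$$t(\varepsilon)\sim\frac1\varrho\log\Big(1+\frac{\varrho}{\kappa\varepsilon}\Big).$$
This quantity tends to infinity, and changes by a factor $1+o(1)$ when $\varepsilon$ does. In both cases $d_t-d_{t+1}=o(d_t)$, so (16) gives the matching upper bound. ∎

## 4 NESTA-LASSO and the objective value

Solvers such as NESTA-LASSO are analyzed, and usually stopped, by objective value. We now relate the objective value to the distance from $x^*$.

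### 4.1 A growth inequality

**Lemma 8.** *There are $c,c_0>0$, uniform for $\sigma\le\sigma_1$, with the following property. Let $x$ be the output of any informed algorithm, and put $D=\|x-x^*\|$, $\rho=\|Ax-b\|$, and $\mathcal E=(\mathcal L(x)-\mathcal L_*)_+$. On the event $\mathcal E\le c_0$,*
$$\mathcal E\ge c\,D^2(D+\rho)-o(1).$$

*Proof.* We work on this event. By (13), we can choose $c_0$ so that $|R(x)-\gamma|<\gamma/2$ with probability tending to one. Extend the run by the product $Ax$, then by $A^\top z(x)$, and then by informed MARSH as in Section 3.3.

Let $\hat z=z(x)/\|z(x)\|$, $\hat z^*=z^*/\gamma$, $g=G\hat z$, and $y=x^\circ+\gamma g$. Write $b-Ax=\rho\hat r$ with $\|\hat r\|=1$. Relation (10) holds for every bounded $x\in V$, and gives
$$\rho\langle\hat r,\hat z\rangle=R(x)-\langle g,x-x^\circ\rangle+o(1).$$
By (9), Lemma 5 applies to $g$. Hence
$$\mathcal E\ge\tfrac{\gamma\rho}2\|\hat r-\hat z\|^2+c\|x-\eta(y)\|^2-o(1). \tag{17}$$

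Next let $w^*=y^*-\eta(y^*)$, so that $w^*\approx A^\top z^*$. From $b=Ax_T+z_T-\beta z_{T-1}$ and (14), we obtain $\langle z^*,b\rangle=\theta\tau+(1-\beta)\gamma^2+o(1)=\mathcal L_*+o(1)$. Therefore
$$\mathcal E\ge\tfrac{\gamma\rho}2\|\hat r-\hat z^*\|^2+\frac1m\sum_i(\theta|x_i|-w_i^*x_i)-o(1). \tag{18}$$
Put $q=\gamma\|\hat z-\hat z^*\|\le2\gamma$. Equations (14), (17), and (18) imply
$$\rho q^2\le C\mathcal E+o(1),\qquad D\le C(\sqrt{\mathcal E}+q)+o(1). \tag{19}$$

We claim that also $q^3\le C\mathcal E+o(1)$. For real $s,s^*$, define
$$\chi(s,s^*)=\min_{a\in\mathbb R}\big\{(a-\eta(s))^2+\theta|a|-(s^*-\eta(s^*))a\big\}.$$
This function is continuous, and $0\le\chi\le s^2$. By (9), (17), and (18),
$$\mathbb E\,\chi(X+W,X+W^*)\le C\mathcal E+o(1),$$
where $W,W^*$ are jointly Gaussian with variances $\gamma^2$ and $\mathbb E(W-W^*)^2=q^2$.

If $s\ge\theta+q$ and $s^*\le\theta-q$, then $\chi(s,s^*)\ge cq^2$. Indeed, for $a\le q/2$ the square is at least $q^2/4$. For $a>q/2$, the remaining terms are at least $\frac q2\min\{q,2\theta\}$.

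It remains to show that $(X+W,X+W^*)$ lies in this region with probability at least $cq$. The variables $S=X+(W+W^*)/2$ and $S'=(W-W^*)/2$ are independent, and $S'\sim N(0,q^2/4)$.

- If $q\le\gamma$, use the event $\{|S-\theta|\le q,\ S'\ge2q\}$. The density of $S$ is bounded below on $[\theta-\gamma,\theta+\gamma]$, so this event has probability at least $cq$.
- If $q>\gamma$, use $\{|S|\le M,\ S'\ge M+\theta+2\gamma\}$ for a large constant $M$. Its probability is bounded below.

This proves the claim. Since $\rho$ and $\mathcal E$ are bounded, the claim and (19) give $D^3+\rho D^2\le C\mathcal E+o(1)$. ∎

### 4.2 Linear convergence of NESTA-LASSO

NESTA-LASSO with period $K$ [10, Algorithm 2] minimizes $J(x)=\frac12\|Ax-b\|^2$ over the feasible set of LS$(\tau)$. From the prox-center $p_j$, it takes $K$ steps of Nesterov's method and then one projected gradient step to obtain $p_{j+1}$.

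Fix the step parameter $L>(1+\delta^{-1/2})^2$, and let $x^*$ now denote the solution of LS$(\tau)$. The projected gradient step does not increase $J$. So [15, Theorem 2] gives, with probability tending to one,
$$J(p_{j+1})-J(x^*)\le2L\|p_j-x^*\|^2/K^2. \tag{20}$$

**Theorem 4.** *There is a constant $C$ such that, for $0<\sigma\le\sigma_1$, NESTA-LASSO with $K=\lceil C/\sigma\rceil$ and $p_0=0$ satisfies*
$$\|p_j-x^*\|\le2^{-j}\|x^*\|+o(1)\qquad\text{for every fixed }j .$$
*It reaches accuracy $\varepsilon$ with $O(\sigma^{-1}\log(1/\varepsilon))$ products. For small $\sigma$ and $\varepsilon\le\sigma^2$, this is optimal up to a constant factor.*

*Proof.* Let $D_j=\|p_j-x^*\|$ and $\rho=\|Ap_{j+1}-b\|$. By Theorem 1, $\rho\ge\|Ax^*-b\|=\sigma+o(1)$. Since $\|p_{j+1}\|_1\le\tau m$, (20) gives
$$\mathcal L(p_{j+1})-\mathcal L_*\le\gamma(\rho-\sigma)\le\frac{2\gamma LD_j^2}{\sigma K^2}+o(1)\le\frac{2\gamma L\sigma}{C^2}D_j^2+o(1).$$
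By induction, $D_j\le\|x^*\|+o(1)$, and the limit of $\|x^*\|$ is bounded uniformly in $\sigma$. For large $C$, Lemma 8 therefore applies and gives
$$c\,\sigma D_{j+1}^2\le2\gamma L\sigma D_j^2/C^2+o(1).$$
Increasing $C$ yields $D_{j+1}\le D_j/2+o(1)$. The last statement follows from Theorem 3(iii), since $\sigma/\varepsilon\ge\varepsilon^{-1/2}$. ∎

### 4.3 Solving basis pursuit as a linear program

Let $\sigma=0$. Call $x$ an *$\varepsilon$-solution* if $\|Ax-b\|\le\varepsilon$ and $\|x\|_1\le\|x^*\|_1+\varepsilon m$.

**Theorem 5.** *There are $c,C>0$ such that the following hold for all small $\varepsilon$.*

(i) *An informed algorithm with at most $c\,\varepsilon^{-1/3}$ products finds an $\varepsilon$-solution with probability tending to zero.*

(ii) *Some blind algorithm with at most $C\varepsilon^{-1/3}\log(1/\varepsilon)$ products finds one with probability tending to one.*

*Proof.* (i) An $\varepsilon$-solution has $\mathcal E\le(\theta+\gamma)\varepsilon+o(1)$. By Lemma 8, an algorithm that returns one is within $C\varepsilon^{1/3}+o(1)$ of $x^*$. Now apply Theorem 2 and $\sqrt{d_t}\sim1/(\kappa t)$.

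(ii) We hold the smoothing fixed at a small $d$. We first perturb $\eta_d$ to a function $f$ with
$$\mathbb Ef'(Y_d)=\delta,\qquad \nu^2+\delta^{-1}\mathbb E(f(Y_d)-X)^2=\gamma^2-d. \tag{21}$$
By (6) and (7), $\eta_d$ satisfies the first equation and misses the second by $d-\Psi(d)=O(d^{3/2})$.

Consider the functionals $\psi\mapsto\mathbb E\psi'(Y)$ and $\psi\mapsto\mathbb E[\psi(Y)(\eta(Y)-X)]$ on smooth, compactly supported functions. The first is integration against a nonzero smooth function. The second is integration against a continuous function that is not differentiable at $\theta$. So they are linearly independent, and we can choose $\psi_1,\psi_2$ on which their matrix is invertible.

For $f=\eta_d+a_1\psi_1+a_2\psi_2$, the left sides of (21) are polynomials in $(a_1,a_2)$ with coefficients continuous in $d$. Their Jacobian at $a_1=a_2=d=0$ is invertible. The inverse function theorem gives a solution with $a_1,a_2=O(d^{3/2})$.

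Use Lemma 7 to obtain a regular pair $(\tilde z_0,\tilde y_0)$ with squared level $\gamma^2-d$, and iterate
$$\tilde x_{k+1}=f(\tilde y_k),\qquad \tilde z_{k+1}=\tilde z_k+b-A\tilde x_{k+1},\qquad \tilde y_{k+1}=\tilde x_{k+1}+A^\top\tilde z_{k+1}.$$
By Lemma 4 and (21), the level stays fixed. The residual of $\tilde x_{k+1}$ is $\tilde z_{k+1}-\tilde z_k$. By (8), (9), and (15), each step multiplies its squared norm, up to $o(1)$, by at most
$$\delta^{-1}\mathbb Ef'(Y_d)^2=\Psi'(d)+O(d^{3/2})\le1-2\kappa\sqrt d .$$
So the residual norm falls below $\varepsilon$ after $O(d^{-1/2}\log(1/\varepsilon))$ steps. By Jensen's inequality, $\mathbb E|\eta_d(Y_d)|\le\mathbb E|\eta(Y)|$, and hence
$$\|\tilde x_k\|_1/m\to\delta^{-1}\mathbb E|f(Y_d)|\le\tau+O(d^{3/2}).$$
Take $d$ to be a small constant times $\varepsilon^{2/3}$. ∎

## 5 Other solution techniques and lower bounds

### 5.1 Gradient and restart methods [1, 2, 16]

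Restricted strong convexity, descent cone estimates, and approximate sharpness yield global linear convergence for gradient and restart methods. These results cover more matrices than ours. For approximately sparse signals, they stop at an error determined by the noise and the tail of the signal. Theorems 3–5 concern accuracies arbitrarily far below that level.

### 5.2 Approximate message passing [3, 4, 9, 11, 13]

AMP is due to Donoho, Maleki, and Montanari [9]. Bayati and Montanari proved state evolution [3] and convergence to the LASSO solution [4]. Li and Wei [11] reached the minimum $1$-norm interpolator by letting the penalty decrease. Martingale iterates appear in Montanari's incremental AMP for spin glasses [13]. The use of Gordon's inequality to localize LASSO solutions follows [12, 19, 20]. These works do not bound how quickly other algorithms can compute the solution.

### 5.3 Lower bounds for estimation [7, 14]

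Celentano, Montanari, and Wu [7] and Montanari and Wu [14] show that Bayes AMP gives the best estimate of $x^\circ$ among first-order methods with Lipschitz updates and a fixed number of steps. These are the closest antecedents of Theorem 2, and [14] also relies on orthogonalization. Their target is independent of $A$. Our target $x^*$ is a function of the whole matrix, and remains costly to compute when $x^\circ$ is known.

### 5.4 Quadratic problems [6, 8, 17, 18]

Pedregosa and Scieur [17] derive average-case optimal methods for random quadratics from the spectral density. Lower bounds against general matrix-vector algorithms for regression and linear systems are proved in [6, 8, 18]. For (1), the support of the solution depends on $A$. Coordinates near the threshold produce the $d^{3/2}$ term in $\Psi$, and this term determines the rate for basis pursuit.

## 6 A numerical example

We report no experiments, but the constants are easy to evaluate. Take basis pursuit with $x^\circ=0$, $\nu=1$, and $\delta=1/2$, so that $b$ is independent of $A$. The informed start is then $z_0=y_0=0$. Solving (5) gives, to the digits shown,
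$$\theta/\gamma=0.6745,\qquad \gamma=1.576,\qquad \kappa=0.1516,\qquad \lim\|x^*\|=1.219 .$$
By Theorem 3, a small relative error $\varepsilon$ in the $2$-norm costs about $10.8/\varepsilon$ products.

## 7 Conclusions

For large Gaussian matrices and approximately sparse signals, the recursion $d_{t+1}=\Psi(d_t)$ gives the best possible convergence to the BPDN solution, and MARSH attains it. For $\sigma>0$, the squared error eventually falls by the factor $1-\sigma/\gamma$ per pair of products. For basis pursuit, the error is inversely proportional to the number of products. NESTA-LASSO is within a constant factor of the optimum at high accuracy.

Our results take $n\to\infty$ before the accuracy tends to zero, and the blind algorithms use $\nu$ and the law of $X$. Bounds for finite $n$, the subsampled cosine transforms used in [10], and the logarithm in Theorem 5 remain open.
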